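# Random projections onto inconsistent convex sets in Euclidean space converge linearly in law for almost every orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projections, taken in random order, onto finitely many closed convex subsets of $\mathbb R^d$, $d\ge2$, that have no common point. Let each set be rotated about an arbitrary pivot. We prove that for almost every choice of rotations that leaves the intersection empty, the iteration forgets its starting point at a linear rate. With independent sampling it then has a unique invariant law, to which it converges linearly in the Wasserstein distance. Random reshuffling and periodic orders are included. No curvature, smoothness, boundedness or error bound is assumed. The rotations are unnecessary if one set is bounded and any $d$ of the sets meet. In general they cannot be omitted or replaced by translations: four polyhedra in $\mathbb R^3$ can force polynomially slow convergence.

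2020 *Mathematics Subject Classification.* Primary 47H09, 90C25; Secondary 52A20, 60J05, 65K05.

## 1. The problem

### 1.1. Introduction and formulation.

Projection methods look for a common point of convex sets $C_1,\dots,C_N$ by moving repeatedly to the nearest point of one of them. When the sets come from noisy data, they often have no common point. For the cyclic order, the basic result in this *inconsistent case* goes back to Gubin, Polyak and Raik [12].

**Fact 1.1.1.** ([5, Theorem 5.4.1]) Let $C_1,\dots,C_N\subseteq\mathbb R^d$ be closed, convex and nonempty, with projections $P_1,\dots,P_N$. If one of the sets is bounded, then $(P_N\cdots P_1)^nx$ converges to a fixed point of $P_N\cdots P_1$ for every $x$.

Bauschke, Borwein and Lewis [5] organized the theory around two questions: when does a limit cycle exist, and when is convergence to it strong, or even linear? Their zero displacement and geometry conjectures were proved in [4] and [1]. Linear convergence in the inconsistent case is known for affine subspaces with positive angle [5], for strongly convex sets [12], and under a subtransversality hypothesis [16].

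For random orders and three or more inconsistent sets, they noted how little was available [5, Subsection 5.8]. Here the iterates generally settle on no cycle, and the natural limit is a probability law. Leśniak [15] studied the limit sets of such orbits. Hermer, Luke and Sturm [13, 14] proved convergence in distribution in Euclidean space when an invariant law exists, and obtained rates under a metric subregularity hypothesis on the Markov operator. Linear rates are also known for hyperplanes [13, 18] and for maps that contract on average [8]. To our knowledge, no linear rate has been established for convex sets of arbitrary shape.

Our objective is to answer both questions for random orders and arbitrary closed convex sets in general position in $\mathbb R^d$.

**SETTING.** Throughout, $H=\mathbb R^d$ with $d\ge2$, and $C_1,\dots,C_N$ are closed convex nonempty subsets of $H$ with projections $P_i$.

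A *word* is a finite string $w=(i_1,\dots,i_\ell)$ of indices. Its length is $|w|=\ell$, and $P_w:=P_{i_\ell}\cdots P_{i_1}$. It is *complete* if it contains every index. The *path* of a point $a$ along $w$ and the *normals* of this path are
$$\boxed{a_0:=a,\qquad a_k:=P_{i_k}a_{k-1},\qquad u_k:=a_{k-1}-a_k\qquad(1\le k\le\ell).}$$
The $i$th *resultant* of the path is $\sum_{k:\,i_k=i}u_k$.

A *dictionary* $\mathcal W$ is a finite set of nonempty words that together contain every index. We write $\mathcal W^*$ for the set of their concatenations, including the empty word. The *method of random projections* draws $w_1,w_2,\dots$ independently from a fixed law with support $\mathcal W$ and sets
$$\boxed{x_n:=P_{w_n}x_{n-1}.}$$
One-letter words give the usual randomized method. The $N!$ permutations give random reshuffling, and a single word gives a periodic order.

To define general position, fix closed convex nonempty sets $K_i$ and arbitrary *pivots* $b_i\in H$. For $R=(R_1,\dots,R_N)$ in $G:=SO(d)^N$, put
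$$\boxed{C_i(R):=b_i+R_i(K_i-b_i).}$$
"Almost every" refers to Haar measure on $G$.

**OVERVIEW.**

Section 2 collects inequalities for projections. They show that two paths approach each other in the directions spanned by the normals, whatever the shape of the sets.

Section 3 introduces *synchronizing words*: words whose occurrence with positive frequency forces all orbits together at a linear rate. It also provides the tools for unbounded sets.

Section 4 is the core of the paper. For compact sets in general position, it proves contraction in the remaining directions, which are orthogonal to all normals.

Section 5 contains the main results. For almost every $R$, either the sets $C_i(R)$ have a common point or every dictionary has a synchronizing word (Theorem 5.1.1). In the second case, random projections converge linearly to a unique invariant law. We then give criteria that need no rotation, and a polyhedral counterexample.

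### 1.2. Interpretation and notation.

One may picture the normals as forces exerted on the sets. Inconsistency makes the net force on some set nonzero. Turning that set tilts this force, and an orbit then drifts along any direction in which nothing restores it. We show that, for almost every orientation, the orbits lie in affine subspaces that move too little to allow such a drift.

The word $wv$ means "first $w$, then $v$", and $w^j$ is the $j$-fold repetition of $w$. We write $B(x,r)$ for a closed ball, $N_C(a)$ for the normal cone, $\operatorname{rec}C$ for the recession cone, and $D^\ominus$ for the negative polar cone. The Wasserstein distance of order one is $W_1$. On $G$ we use the operator norm distance $\|R-R'\|:=\max_i\|R_i-R_i'\|$. A superscript, as in $P_w^R$, indicates that the sets are the $C_i(R)$.

## 2. Projections

### 2.1. The loss along a word.

**Definition 2.1.1.** The *loss* of $x,a\in H$ along $w$ is
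$$E_w(x,a):=\|x-a\|^2-\|P_wx-P_wa\|^2 .$$

The next result quantifies the expansion in [5, Proposition 2.1.2]. Its case $E=0$ is due to De Pierro and Iusem [7].

**Proposition 2.1.2.** Let $(a_k)$ and $(x_k)$ be the paths of $a$ and $x$ along a word $w$ of length $\ell$, and let $u_k$ be the normals of the first path. Put $y_k:=x_k-a_k$, $h_k:=-\langle u_k,y_k\rangle$ and $E:=E_w(x,a)$. Then:

(i) $h_k\ge0$ and $\sum_k\|y_k-y_{k-1}\|^2+2\sum_kh_k\le E$.

(ii) $\|y_k-y_0\|\le\sqrt{\ell E}$.

(iii) $|\langle u_k,y_0\rangle|\le(\|y_0\|+\sqrt\ell\,\|u_k\|)\sqrt E$.

*Proof.* Let $\tilde u_k$ be the normals of the second path. Since $u_k\in N_{C_{i_k}}(a_k)$ and $\tilde u_k\in N_{C_{i_k}}(x_k)$, both $h_k$ and $\langle\tilde u_k,y_k\rangle$ are nonnegative. From $y_{k-1}-y_k=\tilde u_k-u_k$ we get
$$\|y_{k-1}\|^2-\|y_k\|^2=\|y_{k-1}-y_k\|^2+2h_k+2\langle\tilde u_k,y_k\rangle .$$
Summation gives (i), and the Cauchy–Schwarz inequality gives (ii). For (iii), use (ii) and $h_k\le E\le\|y_0\|\sqrt E$. □

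**Corollary 2.1.3.** Suppose the normals of the path of $f$ along $w$ span a subspace $L$, and let $B$ be bounded. Then there are a neighbourhood $\mathcal U$ of $f$ and $\alpha\in(0,1)$ such that
$$E_w(x,a)\ge\alpha\|P_L(x-a)\|^2$$
for all $x\in B$ and all $a\in\mathcal U$ whose normals along $w$ lie in $L$.

*Proof.* The form $y\mapsto\sum_k\langle u_k,y\rangle^2$ is positive definite on $L$ when $a=f$. By continuity, it is uniformly so for $a$ near $f$. If all $u_k$ lie in $L$, the form depends only on $P_Ly$. Now apply Proposition 2.1.2(iii). □

### 2.2. Cycles.

A *cycle* of a word $s$ is the path along $s$ of a fixed point of $P_s$.

**Proposition 2.2.1.** Let $s$ be a complete word that has a cycle.

(i) Any two cycles of $s$ have the same normals, and they differ by a constant vector orthogonal to these normals.

(ii) The resultants $U_i$ of a cycle satisfy $\sum_iU_i=0$. If $\bigcap_iC_i=\emptyset$, then $\sum_i\langle U_i,c_i\rangle<0$ for every choice of $c_i\in C_i$. In particular, some $U_i$ is then nonzero.

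*Proof.* (i) is contained in [5, Theorem 5.1.2]; it is Proposition 2.1.2 with $E=0$.

(ii): Let $(f_k)$ be a cycle. Its normals sum to zero by telescoping. Also $2\langle u_k,f_k\rangle=\|f_{k-1}\|^2-\|f_k\|^2-\|u_k\|^2$, and so
$$\sum_i\langle U_i,c_i\rangle=\sum_k\langle u_k,c_{i_k}\rangle\le\sum_k\langle u_k,f_k\rangle=-\tfrac12\sum_k\|u_k\|^2 .$$
If all $u_k$ vanished, $f_0$ would belong to every set. □

### 2.3. Turning a set.

**Proposition 2.3.1.** Let $C$ be closed and convex, and let $Tz:=b+Q(z-b)$ with $Q\in SO(d)$. Suppose $u\in N_C(a)$, $u'\in N_{TC}(a')$ and $a+y\in C$. Then
$$\langle Q^{\mathsf T}u'-u,\,y\rangle\le-\langle u,y\rangle+\langle u'-Qu,\,a'-Ta\rangle .\tag{1}$$

*Proof.* Since $Ta+Qy\in TC$, we have $\langle Q^{\mathsf T}u',y\rangle\le\langle u',a'-Ta\rangle$. Since $Qu\in N_{TC}(Ta)$, we have $0\le-\langle Qu,a'-Ta\rangle$. Add these inequalities and subtract $\langle u,y\rangle$. □

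## 3. A toolbox

### 3.1. Synchronizing words.

**Definition 3.1.1.** Let $p\in\mathcal W^*$ be nonempty and $\delta>0$. A word $w$ is *$\delta$-rich in $p$* if
$$w=v_0\,p\,v_1\,p\cdots p\,v_m\qquad\text{with }v_0,\dots,v_m\in\mathcal W^*\text{ and }m\ge\delta|w| .$$
We call $p$ *synchronizing* if for every $\delta>0$ there is $\theta\in(0,1)$ with the following property. For each bounded set $B$ there is a constant $c$ such that
$$\operatorname{diam}P_w(B)\le c\,\theta^{|w|}\qquad\text{whenever $w$ is $\delta$-rich in $p$.}$$

For example, $p$ is synchronizing if $P_p$ is a strict contraction, that is, has Lipschitz constant less than one.

**Proposition 3.1.2.** Suppose $\mathcal W$ has a synchronizing word.

(i) The method of random projections has exactly one invariant law $\pi$. There is $\theta<1$ such that, for every bounded $B$ and every starting point,
$$\mathbb E\operatorname{diam}P_{w_1\cdots w_n}(B)=\mathcal O(\theta^n),\qquad W_1(\operatorname{law}(x_n),\pi)=\mathcal O(\theta^n).$$

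(ii) Let $(w_n)$ be any stationary ergodic sequence in $\mathcal W$ that gives positive probability to every finite string. There is $\theta<1$ such that, almost surely, $\operatorname{diam}P_{w_1\cdots w_n}(B)=\mathcal O(\theta^n)$ for every bounded $B$.

*Proof.* Write the synchronizing word $p$ as a string of $\ell$ dictionary words. Note that $|w_1\cdots w_n|$ lies between $n$ and a constant multiple of $n$.

(ii): By Birkhoff's theorem this string occurs with a positive, nonrandom frequency. At least a fraction $1/\ell$ of its occurrences can be chosen disjoint. So for some fixed $\delta>0$, almost surely $w_1\cdots w_n$ is eventually $\delta$-rich in $p$.

(i): Apply Hoeffding's inequality to disjoint blocks of $\ell$ words. For some $\delta>0$, the probability that $w_1\cdots w_n$ is not $\delta$-rich in $p$ is exponentially small. On that event the diameter is at most $\operatorname{diam}B$. This gives the first estimate.

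For the rest we use backward iteration, as in [8]. The map $Z_n:=P_{w_1}\circ\cdots\circ P_{w_n}$ has the same law as $P_{w_1\cdots w_n}$. Taking $B=\{x\}\cup\{P_wx:w\in\mathcal W\}$ gives $\mathbb E\|Z_{n+1}x-Z_nx\|=\mathcal O(\theta^n)$. Hence $Z_nx$ converges in $L^1$ at this rate. By the first estimate, the law $\pi$ of the limit does not depend on $x$. The chain is Feller and converges in law to $\pi$ from every point, so $\pi$ is its only invariant law. □

### 3.2. Recession cones.

Randomly rotated cones almost never touch; compare [20, Section 6.5]. We prove the version that we need.

**Proposition 3.2.1.** For almost every $R\in G$, the sets $C_i=C_i(R)$ satisfy
$$\bigcap_{i\in J}\operatorname{rec}C_i\ne\{0\}\ \Longrightarrow\ \bigcap_{i\in J}C_i\ne\emptyset\qquad\text{for all }J\subseteq\{1,\dots,N\}.\tag{2}$$

*Proof.* For a closed convex cone $D$, let $\operatorname{Nor}D$ be the set of orthonormal pairs $(v,u)\in D\times D^\ominus$, with the maximum metric. For such a pair and $\xi,\eta\in[1,2]$, the point $\xi v+\eta u$ has projections $\xi v$ on $D$ and $\eta u$ on $D^\ominus$. Projections are nonexpansive, so two points of this form satisfy
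$$\|(\xi v+\eta u)-(\xi'v'+\eta'u')\|\ge\max\{|\xi-\xi'|,\,|\eta-\eta'|,\,\|v-v'\|,\,\|u-u'\|\}.$$
An $\varepsilon$-separated set of $n$ pairs therefore yields at least $n\varepsilon^{-2}$ points of $B(0,3)$ that are $\varepsilon$-separated. Hence $\operatorname{Nor}D$ has an $\varepsilon$-net of size $\mathcal O(\varepsilon^{2-d})$.

Suppose (2) fails for $J$, and let $v$ be a common unit recession direction. Separating $\prod_{i\in J}C_i$ from the diagonal of $H^J$ gives $u_i\in(\operatorname{rec}C_i)^\ominus$ with $\sum_{i\in J}u_i=0$ and $\|u_j\|=1$ for some $j$. For fixed $J$ and $j$, the $R$ that admit such $v$ and $(u_i)$ form an $F_\sigma$ set. We show that it is null.

Fix $R_i$ for $i\ne j$, and put $D:=\bigcap_{i\in J\setminus\{j\}}\operatorname{rec}C_i$. Then $-u_j\in D^\ominus$, which forces $\langle u_j,v\rangle=0$. Thus
$$(v,-u_j)\in\operatorname{Nor}D,\qquad(R_j^{\mathsf T}v,R_j^{\mathsf T}u_j)\in\operatorname{Nor}(\operatorname{rec}K_j).$$
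Orthonormal pairs form a manifold of dimension $2d-3$. The rotations that carry one given pair to within $2\varepsilon$ of another therefore have measure $\mathcal O(\varepsilon^{2d-3})$. Using the two nets, we cover all possible $R_j$ by a set of measure $\mathcal O(\varepsilon^{4-2d}\varepsilon^{2d-3})=\mathcal O(\varepsilon)$. Let $\varepsilon\to0$ and apply Fubini's theorem. □

### 3.3. Bounded orbits.

For affine subspaces, boundedness of orbits under arbitrary orders is studied in [3, 17, 6]. Condition (2) gives it for general convex sets.

**Proposition 3.3.1.** Suppose (2) holds and $\bigcap_iC_i=\emptyset$. Then there are $r_0,\beta\ge1$ such that, whenever $r\ge r_0$ and $\|x\|\le r$:

(i) $\|P_wx\|\le r+4\beta$ for every word $w$.

(ii) $\|P_wx\|\le r_0+4\beta$ if $w$ contains at least $r$ disjoint complete blocks of consecutive letters.

*Proof.* Choose a point $c_J$ in each nonempty intersection $\bigcap_{i\in J}C_i$, and let $\beta\ge1$ bound their norms. An intersection over $J=\emptyset$ means $H$. A single projection increases the norm by at most $2\beta$. Put $D_J:=\bigcap_{i\in J}\operatorname{rec}C_i$.

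For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that, for all $J$,
$$\|z\|\ge1/\delta\ \text{ and }\ d(z,C_i)\le\delta\|z\|\ \ (i\in J)\quad\Longrightarrow\quad d(z,D_J)\le\varepsilon\|z\| .$$
Otherwise, normalized counterexamples would accumulate at a point of some $D_J$, which is impossible. Let $\delta_0:=1$, and for $0\le k\le N$ let $\delta_{k+1}$ correspond to $\varepsilon=\delta_k/8$.

*Claim:* If $r_0$ is large and $\|z\|=t\ge r_0$, then a path from $z$ has norm at most $t+2\beta$ until it reaches a point of norm at most $t-1$. It reaches such a point by the time every index has been used.

One of the $N+1$ intervals $(\delta_{k+1}t,\delta_kt]$ contains none of the $N$ numbers $d(z,C_i)$. For this $k$, let $J:=\{i:d(z,C_i)\le\delta_{k+1}t\}$. Then $d(z,D_J)\le\delta_kt/8<t$, so $D_J\ne\{0\}$. By (2), $c_J$ exists; in particular, $J$ omits some index. For large $r_0$, the set $c_J+D_J\subseteq\bigcap_{i\in J}C_i$ contains a point within $\delta_kt/4$ of $z$.

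While the path uses only indices from $J$, its distances to this point and to $c_J$ do not increase. It thus stays within $\delta_kt/2$ of $z$, with norm at most $t+2\beta$. The first step with an index $i\notin J$ has length at least $\delta_kt/2$. Its endpoint $z'$ satisfies
$$\|z'-c_{\{i\}}\|^2\le(t+3\beta)^2-\delta_N^2t^2/4 .$$
For large $r_0$ this gives $\|z'\|\le t-1$, which proves the claim.

Apply the claim repeatedly, for as long as the norm is at least $r_0$. Whenever the path leaves the open ball of radius $r_0$, it first arrives at a point of norm at most $r_0+2\beta$. This gives (i). After $\lceil r\rceil$ complete blocks the path has visited $B(0,r_0)$, so (ii) follows from (i). □

## 4. Compact sets in general position

In this section the sets $K_i$ are compact, and $B$ is a closed ball containing all pivots and all $C_i(R)$, $R\in G$. Paths that start in $B$ remain there. We fix a dictionary $\mathcal W$ and a complete word $s\in\mathcal W^*$. By Fact 1.1.1, $s$ has a cycle for every $R$.

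The projection onto $C_i(R)$ is conjugate to $P_{K_i}$ by a rotation about $b_i$. With $c_0:=2\operatorname{diam}B$, it follows that
$$\|P_w^{R'}x'-P_w^Rx\|\le\|x'-x\|+c_0|w|\,\|R'-R\|\qquad(x,x'\in B).\tag{3}$$
Given an index $i$ and a skew-symmetric matrix $A$, we denote by $R(t)$ the tuple obtained from $R$ by replacing $R_i$ with $e^{tA}R_i$.

### 4.1. The cycle.

Generic second-order conditions in convex optimization are commonly derived from almost everywhere differentiability; see [10]. Cycles, however, admit no universal variational characterization [2]. We therefore differentiate a torque instead of an optimal value.

**Proposition 4.1.1.** There is a Borel set $\Omega$ of full measure in $\{R:\bigcap_iC_i(R)=\emptyset\}$ such that, for every $R\in\Omega$:

(i) $P_s^R$ has a unique fixed point $f(R)$.

(ii) There is $\rho<1$ with $\|P_s^Rx-f(R)\|\le\rho\|x-f(R)\|$ for all $x\in B$.

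(iii) There is $c$ with $\|f(R')-f(R)\|\le c\|R'-R\|$ for all $R'\in\Omega$.

*Proof.* Fix $i$ and a skew-symmetric $A$. Let $J$ be the set of positions of $i$ in $s$. For a fixed point $f$ of $P_s^R$ and $x\in B$, use the notation of Proposition 2.1.2 with $a=f$, and put
$$Y(x,f):=\sum_{k\in J}\langle u_k,Ay_k\rangle .$$
Call $R$ *good for $(i,A)$* if there are a fixed point $f$ and a constant $\Lambda$ such that
$$Y(x,f)^2\le\Lambda\,E_s(x,f)\qquad\text{for all }x\in B.\tag{4}$$
For fixed $\Lambda$ this is a closed condition on $R$, by compactness. So the good tuples form a Borel set.

*Step 1: almost every $R$ is good for $(i,A)$.* By Fubini's theorem and invariance of Haar measure, it suffices to fix $R$ and show that $R(t)$ is good for almost every real $t$. For each $t$, choose a cycle $(f_k(t))$ for $R(t)$, with normals $u_k(t)$. Define the bounded function
$$\tau(t):=\sum_{k\in J}\langle u_k(t),A(f_k(t)-b_i)\rangle .$$

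Compare the parameters $t_0$ and $t_0+t$, where $|t|\le1$. Unprimed quantities refer to $t_0$, primed ones to $t_0+t$, and $\Delta$ denotes primed minus unprimed. Let $D:=(\sum_k\|\Delta u_k\|^2)^{1/2}$. We apply (1) at every position $k$, with $Q=e^{tA}$ and $b=b_i$ if $k\in J$, and with $Q=I$ otherwise. For $k\in J$,
$$\begin{aligned}\langle Q^{\mathsf T}u_k'-u_k,y_k\rangle&=\langle\Delta u_k,y_k\rangle+t\langle u_k,Ay_k\rangle+\mathcal O(t^2+|t|D),\\ \langle u_k'-Qu_k,f_k'-Tf_k\rangle&=\langle\Delta u_k,\Delta f_k\rangle+t\langle u_k,A\Delta f_k\rangle+\mathcal O(t^2+|t|D).\end{aligned}$$
Moreover, $\Delta\tau=\sum_{k\in J}\langle u_k,A\Delta f_k\rangle+\mathcal O(D)$. All constants are independent of $t_0$, $t$ and $x$. Summing (1) gives
$$tY\le t\,\Delta\tau+\sum_kh_k+\sum_k\langle\Delta u_k,\Delta f_k\rangle-\sum_k\langle\Delta u_k,y_k\rangle+\mathcal O(t^2+|t|D).$$

Since $\Delta u_k=\Delta f_{k-1}-\Delta f_k$ and both cycles are closed,
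$$\sum_k\langle\Delta u_k,\Delta f_k\rangle=-\tfrac12D^2,\qquad\sum_k\langle\Delta u_k,y_k\rangle=\sum_k\langle\Delta u_k,y_k-y_0\rangle=\mathcal O(D\sqrt E).$$
Also $\sum_kh_k\le E$. Maximizing over $D$, we obtain a constant $c_1$ with
$$tY\le t\,\Delta\tau+c_1(t^2+E).\tag{5}$$

For $x=f_0(t_0)$ we have $Y=E=0$, and (5) shows that $t\mapsto\tau(t)+c_1t$ is nondecreasing. Hence $\tau$ is differentiable at almost every $t_0$. At such a point, (5) and the boundedness of $\tau$ give
$$tY\le c_2t^2+c_1E\qquad(|t|\le1,\ x\in B)$$
for some $c_2>0$. Enlarge $c_2$ so that $|Y|\le2c_2$ on $B$, and take $t=Y/(2c_2)$. This yields (4).

*Step 2.* Let $\Omega$ consist of those $R$ with $\bigcap_iC_i(R)=\emptyset$ that are good for every $i$ and every $A$ in a fixed basis of the skew-symmetric matrices. Fix $R\in\Omega$. By Proposition 2.2.1, choose $i$ with $U_i\ne0$. The vector $U_i$ and the vectors $AU_i$ together span $H$.

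Let $v$ be the difference of two fixed points. Applying (4) with $x$ equal to each of them gives $\langle U_i,Av\rangle=0$ for every $A$ in the basis. Proposition 2.2.1(i) gives $\langle U_i,v\rangle=0$. Thus $v=0$, and (i) holds.

For $x\in B$, (4) and Proposition 2.1.2(ii) give $\langle U_i,Ay_0\rangle=\mathcal O(\sqrt E)$. Proposition 2.1.2(iii) gives $\langle U_i,y_0\rangle=\mathcal O(\sqrt E)$. Hence $\|y_0\|^2=\mathcal O(E)$, which is (ii).

Finally, (ii) and (3) give $\|f(R')-f(R)\|\le c_0|s|\,\|R'-R\|+\rho\|f(R')-f(R)\|$, which is (iii). □

This proposition concerns a single cycle, and it does not provide uniform contraction between other pairs of paths. The next three subsections establish contraction along the paths that a random orbit follows.

### 4.2. The span of the normals.

For $R\in\Omega$, let $L(R)$ be the span of all normals of all paths of $f(R)$ along words of $\mathcal W^*$. These paths lie in $f(R)+L(R)$.

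Each such normal depends continuously on $R\in\Omega$. Hence $\dim L(R)$ is lower semicontinuous on $\Omega$, and the sets
$$\Omega_\nu:=\{R\in\Omega:\dim L(R)=\nu\}$$
are Borel. By Lebesgue's density theorem, almost every $R\in\Omega$ is a density point of the set $\Omega_\nu$ that contains it. For the rest of this section we assume that
$$\boxed{R\in\Omega_\nu\text{ is a density point of }\Omega_\nu,\qquad f:=f(R),\quad L:=L(R),\quad V:=L^\perp,}$$
and we omit the superscript $R$. For every $i$ and $A$,
$$\operatorname{dist}(R(t),\Omega_\nu)=o(t)\qquad(t\downarrow0).\tag{6}$$
Indeed, otherwise $\Omega_\nu$ would miss balls of radius proportional to $t$ at distance $\mathcal O(t)$ from $R$, for arbitrarily small $t$.

**Proposition 4.2.1.** There are $\kappa>0$ and a neighbourhood $\mathcal N$ of $R$ in $\Omega_\nu$ such that
$$\big\|P_V\big(P_w^{R'}f(R')-f\big)\big\|\le\kappa\|R'-R\|\qquad\text{for all }R'\in\mathcal N,\ w\in\mathcal W^*.\tag{7}$$

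*Proof.* Choose a basis $u^1,\dots,u^\nu$ of $L$ consisting of normals. Let $u^j(R')$ be the normals with the same words and positions, computed for $R'$ starting from $f(R')$. By (3) and Proposition 4.1.1(iii),
$$u^j(R')=u^j+\mathcal O(\|R'-R\|).$$
For $R'\in\Omega_\nu$ near $R$, these vectors are uniformly linearly independent. Since $\dim L(R')=\nu$, they form a basis of $L(R')$.

The vector $P_w^{R'}f(R')-f(R')$ belongs to $L(R')$ and has norm at most $\operatorname{diam}B$. Its coordinates in this basis are therefore bounded, independently of $w$ and $R'$. Both $P_Vu^j(R')$ and $f(R')-f$ are $\mathcal O(\|R'-R\|)$, and (7) follows. □

The point of (7) is that, unlike (3), it does not deteriorate with the length of $w$.

### 4.3. The word $p$ and the sensitivity of an orbit.

We build a word in three parts.

First, choose $q\in\mathcal W^*$ so that the span $L_0$ of the normals of the path of $f$ along $q$ has maximal dimension. Then $L_0=L$. Otherwise the path of $f$ along some $v\in\mathcal W^*$ has a normal outside $L_0$. Since $P_{qs^j}f\to f$, so does its path along $qs^jv$ for large $j$, contradicting maximality.

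Second, take $\mathcal U$ and $\alpha$ from Corollary 2.1.3, applied to $f$, $q$ and $B$. By Proposition 4.1.1(ii), we can fix $j\ge1$ with $P_{s^j}(B)\subseteq\mathcal U$.

Third, fix $i$ such that the resultant $U_i$ of the cycle is nonzero. By Proposition 4.1.1(ii), the $i$th resultant of the path of $a\in B$ along $s^jqs^\ell$ is $\ell U_i+\mathcal O(1)$, uniformly in $a$ and $\ell$. Fix $\ell$ so large that its norm is at least $2\kappa+1$ for all $a\in B$, and put
$$\boxed{p:=s^j\,q\,s^\ell .}$$

**Definition 4.3.1.** The *sensitivity* of $w\in\mathcal W^*$ is
$$\sigma(w):=\sup_{R'\in\mathcal N\setminus\{R\}}\frac{\|P_w^{R'}f(R')-P_wf\|}{\|R'-R\|}.$$
It is finite by (3) and Proposition 4.1.1(iii).

**Proposition 4.3.2.** Let $\lambda:=\sqrt{1-\alpha}$. For all $w,v\in\mathcal W^*$,
$$\sigma(wv)\le\sigma(w)+c_0|v|,\qquad\sigma(wp)\le\lambda\,\sigma(w)+\kappa+c_0|p| .$$

*Proof.* The first inequality follows from (3). For the second, let $R'\in\mathcal N$, $a:=P_{ws^j}f$ and $a':=P^{R'}_{ws^j}f(R')$. Then $a\in\mathcal U\cap(f+L)$, and the normals of $a$ along $q$ lie in $L$. By Corollary 2.1.3,
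$$\|P_qa'-P_qa\|^2\le(1-\alpha)\|a'-a\|^2+\alpha\|P_V(a'-f)\|^2 .$$
With (7) and (3), this gives $\sigma(ws^jq)\le\lambda\sigma(ws^j)+\kappa+c_0|q|$. Apply the first inequality to the factors $s^j$ and $s^\ell$. □

### 4.4. Contraction in all directions.

**Proposition 4.4.1.** For every $M>0$ there is $\rho_M\in(0,1)$ such that
$$\|P_px-P_pa\|\le\rho_M\|x-a\|$$
whenever $x\in B$ and $a=P_wf$ for some $w\in\mathcal W^*$ with $\sigma(w)\le M$.

*Proof.* Suppose not. Then there are $x^n\in B$ and $a^n=P_{w^{(n)}}f$, with $\sigma(w^{(n)})\le M$, such that
$$r_n:=\|x^n-a^n\|>0,\qquad E_n:=E_p(x^n,a^n)=o(r_n^2).$$
We use the notation $a_k,u_k,y_k,h_k$ of Proposition 2.1.2 for the paths along $p=(i_1,\dots,i_{|p|})$, suppressing $n$.

*Step 1: the limiting direction.* Pass to a subsequence along which $y_0/r_n$ tends to a unit vector $v$, and the resultant $\sum_{k:\,i_k=i}u_k$ tends to a vector $U$. Then $U\in L$ and $\|U\|\ge2\kappa+1$. Proposition 2.1.2(ii) gives
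$$y_k=r_nv+o(r_n)\qquad\text{for every }k.\tag{8}$$
Corollary 2.1.3, applied to the factor $q$ of $p$, gives $\alpha\|P_Ly_{j|s|}\|^2\le E_n$. Hence $v\in V$, and in particular $v\perp U$.

*Step 2: a comparison path.* Put $e:=U/\|U\|$ and $Az:=\langle z,v\rangle e-\langle z,e\rangle v$. This matrix is skew-symmetric, has norm one, and satisfies $\langle U,Av\rangle=\|U\|$. Let $t_n:=\sqrt{E_n}+r_n/n$. Then
$$t_n\to0,\qquad t_n=o(r_n),\qquad E_n=o(t_nr_n).$$
By (6), for large $n$ there is $R^n\in\mathcal N$ with $\|R^n-R(t_n)\|=o(t_n)$. In particular, $\|R^n-R\|\le(1+o(1))t_n$.

Let $(a_k')$ be the path of $P_{w^{(n)}}^{R^n}f(R^n)$ along $p$, computed for $R^n$, and let $u_k'$ be its normals. The bound on the sensitivity and (3) give
$$a_k'-a_k=\mathcal O(t_n),\qquad u_k'-u_k=\mathcal O(t_n).\tag{9}$$

*Step 3: the drift.* Let $\chi_k=1$ if $i_k=i$, and $\chi_k=0$ otherwise. Apply (1) at position $k$, with $b=b_{i_k}$ and
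$$Q=R^n_{i_k}R_{i_k}^{\mathsf T}=I+t_n\chi_kA+o(t_n).$$
By (9), the right side of (1) is $h_k+\mathcal O(t_n^2)$. This is $o(t_nr_n)$, because $0\le h_k\le E_n$. By (8) and (9), the left side is
$$r_n\langle u_k'-u_k,v\rangle+t_nr_n\chi_k\langle u_k,Av\rangle+o(t_nr_n).$$
Here $\langle u_k,v\rangle=0$, since $u_k\in L$. Sum over $k$ and divide by $t_nr_n$. The normals $u_k'$ telescope, and we obtain
$$\|U\|\le\frac{\langle a'_{|p|}-a'_0,\,v\rangle}{t_n}+o(1).$$
Both $a_0'$ and $a'_{|p|}$ are points to which (7) applies. As $v$ is a unit vector in $V$, the right side is at most $2\kappa+o(1)$. This contradicts $\|U\|\ge2\kappa+1$. □

**Corollary 4.4.2.** For every $\delta>0$ there is $\theta\in(0,1)$ such that $\operatorname{diam}P_w(B)\le2\,\theta^{|w|}\operatorname{diam}B$ whenever $w$ is $\delta$-rich in $p$.

*Proof.* Let $w=v_0pv_1\cdots pv_m$ with $m\ge\delta|w|>0$. For $1\le k\le m$, let $\sigma_k$ be the sensitivity of the part of $w$ preceding the $k$th displayed copy of $p$. Let $\sigma_0$ be the sensitivity of the empty word. By Proposition 4.3.2,
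$$\sigma_1\le\sigma_0+c_0|v_0|,\qquad\sigma_{k+1}\le\lambda\sigma_k+\kappa+c_0(|p|+|v_k|)\quad(1\le k<m).$$
Summation gives
$$(1-\lambda)\sum_{k=1}^m\sigma_k\le\sigma_0+\kappa m+c_0|w|\le m(\sigma_0+\kappa+c_0/\delta).$$
So at least half of $\sigma_1,\dots,\sigma_m$ are at most $M:=2(\sigma_0+\kappa+c_0/\delta)/(1-\lambda)$.

Apply Proposition 4.4.1 at those copies of $p$, and use nonexpansiveness elsewhere. This yields $\|P_wx-P_wf\|\le\rho_M^{m/2}\operatorname{diam}B$ for all $x\in B$. Take $\theta:=\rho_M^{\delta/2}$. □

## 5. Main results

### 5.1. Almost every orientation.

**Theorem 5.1.1.** Let $K_1,\dots,K_N$ be closed convex nonempty subsets of $\mathbb R^d$, $d\ge2$, with arbitrary pivots $b_1,\dots,b_N$. For almost every $R\in SO(d)^N$ such that $\bigcap_iC_i(R)=\emptyset$, the following hold:

(i) For every $x$, the set of all points $P_w^Rx$, where $w$ ranges over all words, is bounded.

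(ii) Every dictionary has a synchronizing word.

*Proof.* For each sufficiently large integer $n$, apply Section 4 to the compact sets $K_i\cap B(b_i,n)$ and the ball $B(0,n+\max_i\|b_i\|)$. Their rotated copies are $C_i(R)\cap B(b_i,n)$. There are countably many choices of $n$ and of the dictionary. Discard all the resulting null sets, together with that of Proposition 3.2.1, and fix a remaining $R$ with empty intersection.

Proposition 3.3.1 gives (i). It also shows that paths starting in $B_0:=B(0,r_0+4\beta)$ stay in $B(0,r_0+8\beta)$. Fix $n$ so large that the latter ball lies in every $B(b_i,n)$. Paths from $B_0$ are then the same for the truncated sets and for the original ones.

Fix a dictionary, and let $p$ be the word constructed in Subsection 4.3 for these truncated sets. It is complete. Given $\delta>0$, let $\theta$ correspond to $\delta/2$ in Corollary 4.4.2. Let $r\ge r_0$ be an integer, and let $w=v_0pv_1\cdots pv_m$ with $m\ge\delta|w|$.

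If $m<2r$, then $|w|<2r/\delta$, and such words affect only the constant in Definition 3.1.1. Otherwise write $w=w'w''$, where $w'$ ends with the $r$th copy of $p$. Proposition 3.3.1(ii) gives $P_{w'}(B(0,r))\subseteq B_0$. The word $w''$ contains at least $m/2$ copies of $p$, so it is $\delta/2$-rich in $p$ and $|w''|\ge\delta|w|/2$. Therefore
$$\operatorname{diam}P_w(B(0,r))\le\operatorname{diam}P_{w''}(B_0)\le c\,(\theta^{\delta/2})^{|w|}.$$
The rate does not depend on $r$, so $p$ is synchronizing. □

Proposition 3.1.2 now yields the result in the title.

**Corollary 5.1.2.** For almost every $R$ such that $\bigcap_iC_i(R)=\emptyset$, every dictionary, and every sampling law with full support, the method of random projections has a unique invariant law $\pi$. There is $\theta<1$, independent of the starting point, such that
$$W_1(\operatorname{law}(x_n),\pi)=\mathcal O(\theta^n).$$
Almost surely, any two orbits driven by the same words satisfy $\|x_n-x_n'\|=\mathcal O(\theta^n)$.

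**Remarks 5.1.3.**

- If the $K_i$ are compact and have no common point, the same is true of the $C_i(R)$ for $R$ near the identity. The corollary then applies to almost every sufficiently small rotation.
- The synchronizing property is deterministic, and it also covers the dependent orders of Proposition 3.1.2(ii).
- Drusvyatskiy, Ioffe and Lewis [9] showed that two closed semialgebraic sets are transversal at all common points after almost every translation, which gives local linear convergence of alternating projections. General position of arbitrary convex bodies under rotations goes back to the work of Ewald, Larman and Rogers [11] on boundary segments; see [19, Section 2.3].

### 5.2. Results without rotation.

When the normals span the whole space, Section 4 is not needed and the conclusion is stronger.

**Theorem 5.2.1.** Suppose some $C_i$ is bounded. Suppose also that, for every $x\in H$, the normals of the paths of $x$ along words of $\mathcal W^*$ span $H$. Then $P_p$ is a strict contraction of $H$ for some $p\in\mathcal W^*$. In particular, Proposition 3.1.2 applies.

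For the dictionary of one-letter words, the spanning hypothesis says that no hyperplane contains a nonempty set invariant under all $P_i$.

*Proof.* Let $s\in\mathcal W^*$ be complete. The closure $B$ of $P_s(H)$ is compact.

Given $x,x'\in H$, let $\gamma:=\inf_{w\in\mathcal W^*}\|P_wx-P_wx'\|$. Take minimizing words that end with $s$, and pass to a limit $(a,a')$ of the image pairs. Then $\|P_wa-P_wa'\|=\|a-a'\|=\gamma$ for every $w\in\mathcal W^*$. By Proposition 2.1.2(iii), $a'-a$ is orthogonal to all normals of paths of $a$. Hence $\gamma=0$.

Apply this successively to the points of a finite net of $B$, and use nonexpansiveness. We obtain words $v_n\in\mathcal W^*$, ending with $s$, such that $\operatorname{diam}P_{v_n}(B)\to0$. Along a subsequence, these images converge to a point $f\in B$.

By the hypothesis, a word whose normals from $f$ span a proper subspace can be extended so as to enlarge this subspace. So the normals of $f$ along some $q\in\mathcal W^*$ span $H$. Take $\mathcal U$ and $\alpha$ from Corollary 2.1.3 with $L=H$, and choose $n$ with $P_{v_n}(B)\subseteq\mathcal U$. For $p:=sv_nq$, the map $P_p$ has Lipschitz constant at most $\sqrt{1-\alpha}$. □

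**Corollary 5.2.2.** Suppose some $C_i$ is bounded, every subfamily of at most $d$ sets has a common point, and $\bigcap_iC_i=\emptyset$. Then, for every complete word $s$, some power of $P_s$ is a strict contraction. Consequently, every dictionary has a synchronizing word.

*Proof.* Let $U_i$ be the resultants of a cycle of $s$, and let $v$ be a unit vector. By Helly's theorem in the $(d-1)$-dimensional space $v^\perp$, the orthogonal projections of the sets onto $v^\perp$ have a common point $c$. Thus $c+t_iv\in C_i$ for suitable reals $t_i$. Proposition 2.2.1(ii) gives
$$\sum_it_i\langle U_i,v\rangle=\sum_i\langle U_i,c+t_iv\rangle<0 .$$
So no unit vector is orthogonal to all normals of the cycle, and these normals span $H$.

By Fact 1.1.1, the path of any point along $s^n$ approaches a cycle. Its normals therefore span $H$ for large $n$. Apply Theorem 5.2.1 to the dictionary $\{s\}$. □

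### 5.3. The convex polyhedral case.

Conjecture 5.6.5 of [5] asserts linear convergence of cyclic projections for all convex polyhedra. Its analogue for random orders is false.

**Example 5.3.1.** Let $\Gamma\subseteq\mathbb R^2$ be a solid equilateral triangle of altitude one with a vertex at $0$. Let $e$ be the midpoint of the opposite side, and put $h(x):=\langle e,x\rangle$. Let $\ell_1,\ell_2$ be the side lines through $0$, and let $\ell_3:=\{h=1\}$. In $\mathbb R^2\times\mathbb R$, set
$$C_i:=\ell_i\times\mathbb R\quad(i=1,2,3),\qquad C_4:=\{(x,z):z\le h(x)\}.$$
These sets have no common point. Start at $(e,1)$, draw indices independently and uniformly, and denote the orbit by $(x_n,z_n)$.

The set $\Gamma\times[0,1]$ is invariant, and on it the projections act as follows.

- $P_1$ and $P_2$ preserve $z$ and reduce $h$ by at most a factor of $3$.
- $P_3$ preserves $z$ and resets $h$ to $1$.
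- If $z>h(x)$, then $P_4$ replaces both $z$ and $h(x)$ by their mean. Otherwise it does nothing.

Hence $z_n$ is nonincreasing, and $z_n\ge3^{-M_n}$, where $M_n$ is the longest run without the index $3$ among the first $n$ indices. Since $\Pr(M_n\ge m)\le n(3/4)^m$, we have $M_n\le\log(2n)/\log(4/3)$ with probability at least $1/2$. As $\log3/\log(4/3)<4$,
$$\mathbb E\,z_n\ge\tfrac12(2n)^{-4}.$$

On the other hand, almost surely the word $(1,2)^k(4)$ occurs infinitely often for each $k$. The word $(1,2)^k$ brings $h$ uniformly close to zero when $k$ is large. It follows that $z_n\to0$ almost surely. Any limit law $\pi$ is therefore carried by $\{z=0\}$, and
$$W_1\big(\operatorname{law}(x_n,z_n),\pi\big)\ge\frac1{32\,n^4}.$$

Sufficiently small independent translations of the four sets produce a geometrically similar configuration. So the exceptional set in Theorem 5.1.1 can be nonempty, and translations cannot replace rotations.

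### 5.4. Open problems.

The proof of Theorem 5.1.1 uses density points and compactness. It gives no explicit rate and is confined to finite dimensions. It also gives no rate for orders in which the word $p$ is rare.

**Open Problem 5.4.1.** For compact sets and random rotations, can the rate in Corollary 5.1.2 be bounded, with high probability, independently of the shapes?

**Open Problem 5.4.2.** Fix an order in which every index occurs in every window of some fixed length. Is the starting point forgotten linearly for almost every orientation with empty intersection?
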